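# The Communication Cost of Improving on Separate Decoding in Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate decoding of items can be run with the columns of a group testing matrix spread over machines that never communicate, but it needs more tests than joint decoding. We ask how much communication is required to save those tests. We consider partial recovery of $k=\Theta(p^\theta)$ defectives among $p$ items from $n$ i.i.d. Bernoulli tests, with $n$ strictly between the joint and separate decoding thresholds. The noise model is any fixed finite-output channel for which a single item is informative. The number of tests determines a critical fraction $a^*$. If the largest machine holds a fraction $\alpha>a^*$ of the items, then $O(k\log^2p)$ bits suffice. If $\alpha<a^*$, the minimum communication $C^*$ satisfies

$$\log C^*=\log p-nI_1-\sqrt{nV_1}\,Q^{-1}\Big(\frac{a^*-\alpha}{1-\alpha}\Big)+o(\sqrt{\log p}),$$

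where $I_1$ and $V_1$ are the mean and variance of the single-item information density, and $Q$ is the Gaussian tail function. The converse allows unlimited interaction and computation, and the matching protocol uses exhaustive search. In the same regime, we deduce a matching memory bound for streaming decoders and a polynomial lower bound on the number of iterations of parallel finite-precision belief propagation.

## I. Introduction

In group testing, pools of items are tested in order to locate a few defective items in a large population [1]. For random non-adaptive designs, two decoding strategies stand at opposite extremes. Joint decoding searches over sets of items and uses the entire test matrix. Separate decoding [2], [3] decides on each item from its own column and the test outcomes. Scarlett and Cevher [3] showed that, for partial recovery in the noiseless and symmetric noise models, separate decoding attains a fraction $\log2$ of the optimal rate. They also noted its suitability for distributed implementation.

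From the distributed viewpoint, separate decoding is decoding with no communication. This raises a question: *if the holders of the columns may talk to each other, how much must they say in order to use fewer tests?* One might hope that a few aggregate statistics per test would be enough. We show that polynomially more is needed unless one machine holds a large share of the items, and we determine the logarithm of the amount to second order.

### A. Problem Setup

The defective set $S$ is uniform over the $k$-subsets of $[p]=\{1,\dots,p\}$, where $k=\Theta(p^\theta)$ and $\theta\in(0,1)$. The test matrix $\mathbf X\in\{0,1\}^{n\times p}$ has i.i.d. Bernoulli$(\nu/k)$ entries $X_j^{(i)}$, with $\nu>0$ fixed. We write $\mathbf X_U$ for the columns indexed by $U$, and $N_i(U)=\sum_{j\in U}X_j^{(i)}$.

Given $(S,\mathbf X)$, the outcomes $\mathbf Y$ are independent, with $Y^{(i)}\sim W(\cdot\,|N_i(S))$. The channel $W$ does not depend on $p$ and has a finite output alphabet, from which we delete any letters that never occur. We set

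$$\Lambda=\log\frac pk,\qquad n=(\tau+o(1))\,k\Lambda$$

for a constant $\tau$. Logarithms are natural, and "w.h.p." means with probability tending to one.

For $a\in[0,1]$, let $N'\sim\mathrm{Poisson}(a\nu)$ and $N''\sim\mathrm{Poisson}((1-a)\nu)$ be independent. Let $P_a$ be the law of $(N',Y)$ when $Y\sim W(\cdot\,|N'+N'')$, and let $P_a^+$ be its law when $Y\sim W(\cdot\,|N'+N''+1)$. Define

$$\mathcal I(a)=I(N';Y)\ \text{ under }P_a,\qquad c=\nu D(P_0^+\|P_0).$$

Thus $\mathcal I(a)$ is the information that one test carries about a fraction $a$ of the defectives. **Throughout the paper, we assume**

$$c>0,\qquad \frac1{\mathcal I(1)}<\tau<\frac1c. \tag{1}$$

The two endpoints are the partial recovery thresholds associated with joint decoding [4] and separate decoding [3].

By Lemma 1 below, $\mathcal I$ is continuous and convex, with $\mathcal I(0)=0$ and $\mathcal I'(0)=c$. Hence there is a unique $a^*\in(0,1)$ with

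$$\tau\,\mathcal I(a^*)=a^*, \tag{2}$$

and $\tau\mathcal I(a)-a$ is negative on $(0,a^*)$ and positive on $(a^*,1]$.

### B. Decoding with Limited Communication

The items are partitioned in advance into blocks $B_1,\dots,B_M$, where $M$ may depend on $p$. The largest block is $B_1$, and $|B_1|/p\to\alpha\in[0,1)$. Machine $m$ knows $\mathbf Y$ and $\mathbf X_{B_m}$.

For each value of $\mathbf Y$, a *protocol* specifies a finite rooted tree. Each internal node belongs to one machine, which publicly moves to a child chosen as a function of its columns. At a leaf, each machine declares a subset of its own block to be defective, using everything it knows. The union of these subsets is $\hat S$.

The *cost* is at most $C$ if every tree has at most $2^C$ leaves. This includes every protocol that broadcasts at most $C$ bits, and it avoids charging a full bit to each machine that has nothing to say. Separate decoding is the case $M=p$ and $C=0$.

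Fix any $\delta\in(0,1)$, and let

$$P_{\rm e}=\mathbb P\big[\,|\hat S\setminus S|>\delta k\ \text{ or }\ |S\setminus\hat S|>\delta k\,\big].$$

Let $C^*$ be the least cost of a protocol with $P_{\rm e}\le\frac12$. Randomization does not help, since the random choices can be fixed to their best values.

### C. Related Work

**Information-theoretic limits.** Threshold decoders for joint recovery were analyzed in [4]. In the noiseless model, almost no defectives can be found below the joint threshold [5], [6]. The conditional moment calculation in our converse is in the spirit of these all-or-nothing results. The converse for separate decoding in [3] treats decoders that each see one column.

**Computational barriers.** Whether efficient algorithms can improve on separate decoding under Bernoulli testing has been studied mainly in the noiseless model. Coja-Oghlan *et al.* [7] proved low-degree lower bounds for an associated detection problem, giving evidence of hardness for small $\theta$. Lovig and Zadik [8] proved lower bounds for a class of Markov chains, again for small $\theta$. Both works first reduce the items to a shortlist, as our protocol does. A spatially coupled design removes the gap [9], so the assumption on the design matters.

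**Communication and memory.** Lower bounds are known for estimation with samples divided among machines [10], and for planted clique and related problems [11], [12]. In our problem, the machines hold different coordinates of the same samples, and these are coupled through $\mathbf Y$. Our converse adapts the density-restoring partitions of Göös, Pitassi, and Watson [13], which have also been applied directly to communication problems (e.g., [14], [15]). We combine them with a stopping argument and a change of measure.

### D. Contributions

For a single test and a defective item $1$, let $I_1$ and $V_1$ be the mean and variance of $\log\frac{P_{Y|X_1}(Y|X_1)}{P_Y(Y)}$. Let $Q$ be the standard Gaussian tail function.

**Theorem 1** *(Communication cost).* Under the above setup, including (1), the following hold.

(i) If $\alpha>a^*$, then $C^*=O(k\log^2p)$.

(ii) If $\alpha<a^*$, then

$$\log C^*=\log p-nI_1-\sqrt{nV_1}\,Q^{-1}\Big(\frac{a^*-\alpha}{1-\alpha}\Big)+o(\sqrt{\log p}). \tag{3}$$

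In particular, $C^*=k\,(p/k)^{1-\tau c+o(1)}$ in this case.

The theorem can be read as follows.

- Decoding becomes possible once one machine has seen a fraction $a^*$ of the defective columns, even if they are hidden among many others. The largest machine starts with a fraction $\alpha$. Up to the remainder in (3), the cheapest way to supply the rest is to broadcast the columns with the highest separate decoding scores.
- The first-order exponent is the same for all $\alpha<a^*$, and it drops discontinuously at $a^*$. Below that point, the benefit of a large machine appears only in the second-order term.
- Broadcasting a shortlist that contains almost all of the defectives attains the first-order exponent. Stopping at the fraction $a^*$ is what gives the second-order term.

Section II gives the protocol, Section III gives the converse, and Section IV gives applications.

## II. Achievability Results

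### A. Additional Notation

Let $\mu$ be the law of one column. With $\mathrm{Bin}_r$ denoting a Binomial$(r,\nu/k)$ variable, define

$$\pi_r(y)=\mathbb E\,W(y|\mathrm{Bin}_r),\qquad \pi_r^+(y)=\mathbb E\,W(y|1+\mathrm{Bin}_r),$$

so that $P_Y=\pi_k$. Conditioning on one Bernoulli variable gives

$$\pi_{r+1}-\pi_r=\tfrac\nu k(\pi_r^+-\pi_r),\qquad |\pi^+_{r+1}-\pi^+_r|\le\tfrac\nu k. \tag{4}$$

Let $\mathcal Y^+$ be the set of letters that can occur on some positive input. There is a constant $q>0$ such that, for large $p$ and $k/2\le r\le k$, we have $\pi_r\ge q$ everywhere and $\pi_r^+\ge q$ on $\mathcal Y^+$. Indeed, $\mathrm{Bin}_r$ takes each fixed value with probability bounded away from zero. We always take $p$ large enough for this to hold.

For $U\subseteq[p]$ with $|U|\le k$, define

$$L_U=\prod_{i=1}^n\frac{\mathbb E\,W\big(Y^{(i)}\,\big|\,N_i(U)+\mathrm{Bin}_{k-|U|}\big)}{\pi_k(Y^{(i)})},\qquad \imath_U=\log L_U,$$

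where the expectation is only over the binomial variable. We repeatedly use the following consequence of this definition.

> **Averaging property.** For fixed $\mathbf Y$ and $T\subseteq U$, averaging $L_U$ over independent $\mu$-distributed columns in $U\setminus T$ gives $L_T$. Moreover, $L_\emptyset=1$.

For a fixed set $U$ of $u$ defectives, the mean of $\imath_U$ is $nI_u$, where $I_u=I(X_U;Y)$ is the mutual information for one test. The statistic $\imath_j:=\imath_{\{j\}}$ is the separate decoding score of [2], [3]. For a defective $j$, (4) shows that its $i$-th summand is almost surely $O(X_j^{(i)}+1/k)$ in absolute value.

For $\beta\in(0,1)$, define a threshold and a *shortlist* by

$$\gamma_\beta=nI_1+\sqrt{nV_1}\,Q^{-1}(\beta),\qquad G=\{j\in[p]:\imath_j\ge\gamma_\beta\}.$$

For $\beta=0$, set $\gamma_0=\infty$ and $G=\emptyset$.

Given $\mathbf Y$, a $\mu$-distributed column has score at least $\gamma$ with probability at most $e^{-\gamma}$, by Markov's inequality. Let $\bar\mu$ be $\mu$ conditioned on a score below the threshold $\gamma>0$ in use. Then

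$$\bar\mu\le(1-e^{-\gamma})^{-1}\mu. \tag{5}$$

**Lemma 1** *(Information quantities).*

(i) The sequence $I_u$ is convex, and $\max_u|I_u-\mathcal I(u/k)|\to0$. The function $\mathcal I$ is continuous and convex.

(ii) The right derivative of $\mathcal I$ at $a\in[0,1)$ is $\nu D(P_a^+\|P_a)<\infty$.

(iii) We have $kI_1\to c$ and $kV_1=\Theta(1)$.

The proof is in the Appendix. Part (iii) gives $nV_1=\Theta(\log p)$, and $\gamma_\beta=(\tau c+o(1))\Lambda$ for fixed $\beta\in(0,1)$.

### B. Concentration Bounds

Let $\xi=(\log p)^{-1/3}$. For i.i.d. variables $Z_i$ with $\mathbb E e^{|Z_1|}=O(1)$, Bernstein's inequality gives

$$\mathbb P\Big[\Big|\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big|>\xi n\Big]\le2e^{-\Omega(\xi^2n)}=o(3^{-k}). \tag{6}$$

**Lemma 2** *(Typical behavior of the defectives).* The following hold w.h.p.

(i) For all $U\subseteq S$, we have $|\imath_U-nI_{|U|}|\le\xi n$.

(ii) For a given $\beta\in[0,1)$ and a given deterministic set $B$, with $b=|B|/p$,

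$$|S\cap(B\cup G)|=\big(b+(1-b)\beta+o(1)\big)k.$$

*Proof.* A summand $Z$ of $\imath_U$ satisfies $e^Z\le1/q$ and $\mathbb Ee^{-Z}\le1$. Part (i) follows from (6) and a union bound.

For (ii), Chebyshev's inequality gives $|S\cap B|=(b+o(1))k$ w.h.p., which settles the case $\beta=0$. For $\beta>0$, condition on $S$. For distinct $j,j'\in S$, the scores $\imath_j$ and $\imath_{j'}$ have uniformly bounded summands, variance $nV_1\to\infty$, and covariance $O(n/k^2)$. The bivariate central limit theorem gives $\mathbb P[j\in G]\to\beta$ and $\mathbb P[j,j'\in G]\to\beta^2$. By symmetry, these probabilities do not depend on the chosen defectives. Hence $|(S\setminus B)\cap G|$ has mean $\beta|S\setminus B|+o(k)$ and variance $o(k^2)$. ∎

### C. The Protocol and Its Analysis

**Theorem 2** *(Achievability).* Suppose that $\beta\in[0,1)$ satisfies $a:=\alpha+(1-\alpha)\beta>a^*$. There is a protocol of cost $O\big((k+pe^{-\gamma_\beta}\log p)\log^2p\big)$ for which $|\hat S\triangle S|=o(k)$ w.h.p.

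*Proof.* Call a set $U$ *plausible* if $|U|\le k$ and $\imath_U\ge n(I_{|U|}-\xi)$.

We also need a score that tolerates a few errors in a set of presumed defectives. By Lemma 1,

$$\tau\nu D(P_a^+\|P_a)\ge\tau\mathcal I(a)/a>1.$$

Let $h$ be $\log(P_a^+/P_a)$ truncated to a large symmetric interval, with $h=0$ where $P_a=0$. As the interval grows, dominated convergence gives $\mathbb E_{P_a^+}h\to D(P_a^+\|P_a)$ and $\mathbb E_{P_a}e^h\to1$. We may therefore fix a bounded $h$ and $\eta>0$ with

$$\tau\nu\big(\mathbb E_{P_a^+}h-\mathbb E_{P_a}[e^h-1]\big)\ge1+2\eta. \tag{7}$$

Writing $h_i=h(N_i(U),Y^{(i)})$, define

$$\phi_j(U)=\sum_{i=1}^n\Big(X_j^{(i)}h_i-\frac\nu k(e^{h_i}-1)\Big).$$

The protocol has three stages.

1. Each machine broadcasts the indices and columns of its items in $G$.
2. Machine 1 finds a largest plausible subset $U$ of $A=B_1\cup G$, and broadcasts its indices and columns.
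3. An item in $A$ is declared defective if it lies in $U$. An item $j\notin A$ is declared defective if $\phi_j(U)\ge(1+\eta)\Lambda$.

*Cost.* Since $\mathbb E|G\setminus S|\le pe^{-\gamma_\beta}$, w.h.p. $|G|\le k+pe^{-\gamma_\beta}\log p$. By the Chernoff bound, w.h.p. every column has weight $O(\log p)$, and can thus be described in $O(\log^2p)$ bits. We abort if a broadcast would exceed either limit. A leaf is determined by the broadcast lists and the location of any abort, which gives the stated cost.

*Accuracy of Stage 2.* Let $A_0=A\cap S$. By Lemma 2, w.h.p. $A_0$ is plausible and has size $(a+o(1))k$. Fix $a_1\in(a^*,a)$, so that w.h.p. $|U|\ge|A_0|\ge a_1k$.

Condition on $(S,\mathbf X_S,\mathbf Y)$ satisfying Lemma 2(i). Consider any $U'\subseteq[p]$ of size $u\in[a_1k,k]$ that contains $r$ non-defectives. By the averaging property and Markov's inequality, it is plausible with probability at most

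$$L_{U'\cap S}\,e^{-n(I_u-\xi)}\le e^{-n(I_u-I_{u-r})+2\xi n}.$$

Convexity and $a_1>a^*$ give $n(I_u-I_{u-r})\ge rnI_u/u\ge(1+\zeta)r\Lambda$ for a constant $\zeta>0$. For each $r$, the number of such sets is at most $2^kp^r/r!\le(2e)^ke^{r\Lambda}$. For any fixed $\epsilon>0$, the probability that one of them with $r\ge\epsilon k$ is plausible is therefore at most

$$k(2e)^ke^{-\zeta\epsilon k\Lambda+2\xi n}\to0.$$

Thus $|U\setminus S|=o(k)$ w.h.p. Since $U\cap S\subseteq A_0$ and $|U|\ge|A_0|$, it follows that $|U\triangle A_0|=o(k)$.

*False positives in Stage 3.* Given $(S,\mathbf X_S,\mathbf Y,G,\mathbf X_A)$, a column outside $A\cup S$ has law $\bar\mu\le2\mu$. Under $\mu$, the inequality $1+x\le e^x$ gives $\mathbb Ee^{\phi_j(U)}\le1$. The expected number of false positives outside $A$ is thus at most $2pe^{-(1+\eta)\Lambda}=o(k)$.

*False negatives in Stage 3.* For fixed disjoint $T,J\subseteq S$, the quantity $\sum_{j\in T}\phi_j(J)$ is a sum of $n$ i.i.d. terms, each $O(1+N_i(S))$ in absolute value. By (6), w.h.p. all $3^k$ such sums are within $\xi n$ of their means.

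Suppose that $|J|=(a+o(1))k$. The law of $(N_i(J),Y^{(i)})$ then tends to $P_a$ in total variation. Given $X_j^{(i)}=1$ for an item $j\in T$, it tends to $P_a^+$. Hence (7) yields, w.h.p.,

$$\sum_{j\in T}\phi_j(A_0)\ge(1+2\eta)|T|\Lambda-o(n)\quad\text{for all }T\subseteq S\setminus A. \tag{8}$$

Replacing $A_0$ by $U$ affects only the set $\mathcal D$ of tests that meet $U\triangle A_0$. The bound on the column weights gives $|\mathcal D|=o(n)$. Also, $\sum_i(1+N_i(S))^2=O(n)$ w.h.p., by Chebyshev's inequality. By Cauchy–Schwarz, the replacement changes the left side of (8) by

$$O\Big(\sum_{i\in\mathcal D}(1+N_i(S))\Big)=O\big(\sqrt{|\mathcal D|n}\big)=o(n).$$

Take $T$ to be the set of defectives outside $A$ that are rejected. Then $(1+\eta)|T|\Lambda\ge(1+2\eta)|T|\Lambda-o(n)$, and so $|T|=o(k)$. ∎

If *every* block has a limiting share greater than $a^*$, each machine can perform the search of Stage 2 on its own block. No communication is then needed.

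## III. Converse Results

We use a reference distribution $\mathbb P_0$ under which $S$, $\mathbf X$, and $\mathbf Y$ are independent and have their original marginals. Thus

$$\frac{d\mathbb P}{d\mathbb P_0}=L_S\le q^{-n}. \tag{9}$$

The idea is to reveal the shortlist for free, and then to refine the protocol so that it exposes a few further columns while the others remain well spread. We stop when a small number of defectives have been exposed. At that moment, only the machine that is speaking can fail to be well spread.

### A. Refining a Protocol

Fix an integer $t$ with $3\le t\le k$ and a threshold $\gamma>0$, and let $G=\{j:\imath_j\ge\gamma\}$. Under $\mathbb P_0$, given $(\mathbf Y,G,\mathbf X_G)$, the remaining columns are i.i.d. with law $\bar\mu$.

We insert yes/no questions into the protocol and maintain a set $F\subseteq[p]\setminus G$ of *exposed* items, initially empty. A *history* $H$ consists of $(\mathbf Y,G,\mathbf X_G)$ and all moves and answers so far. Machine $m$ is *spread* at $H$ if

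$$\mathbb P_0[\mathbf X_J=\mathbf x_J\mid H]\le e^t\prod_{j\in J}\bar\mu(\mathbf x_j) \tag{10}$$

for all $J\subseteq B_m\setminus(G\cup F)$ with $|J|\le k$, and all $\mathbf x_J$.

After each move by machine $m$, we repeat the following until that machine is spread. Take the first pair $(J,\mathbf x_J)$, in a fixed order, that violates (10). Ask whether $\mathbf X_J=\mathbf x_J$, and if so, add $J$ to $F$. Each answer enlarges $F$ or eliminates a possible value of $\mathbf X_{B_m}$, so the repetition terminates. The resulting process is a function of $(\mathbf X,\mathbf Y)$.

**Lemma 3** *(Properties of the refinement).* Suppose that the protocol has cost at most $C$.

(i) Given any history, the blocks of columns are independent under $\mathbb P_0$. Every machine, except possibly the one that took the last step, is spread.

(ii) With $f=\frac{4k}t\big(C+n\log\frac1q+t\big)$, the final exposed set satisfies $\mathbb P[|F|>f]\le e^{-t}$.

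*Proof.* Initially, the blocks are independent and every machine is spread. Each step conditions on an event that involves a single block. This preserves independence and leaves the other blocks' laws and exposed sets unchanged. Since a machine is made spread before the next move, (i) follows.

For (ii), let $K$ be the number of "yes" answers so far, and let $\ell$ be the number of leaves below the current node of the original tree. Define

$$\sigma=\frac{\mathbb P_0[H\mid\mathbf Y,G,\mathbf X_G]}{\prod_{j\in F}\bar\mu(\mathbf X_j)},\qquad \Phi=e^{tK/4}\sqrt{\ell/\sigma}.$$

Since $H$ determines $\mathbf X_F$, we have $\sigma\le1$. We check that $\Phi$ is a supermartingale under $\mathbb P_0$.

- At a move, let child $v$ have conditional probability $x_v$ and $\ell_v$ leaves. The expected factor by which $\Phi$ changes is $\sum_v\sqrt{x_v\ell_v/\ell}\le1$, by Cauchy–Schwarz.
- At a question, let $x$ be the conditional probability of "yes". That answer multiplies $\sigma$ by more than $e^t$, while "no" multiplies it by $1-x$. The expected factor is at most $xe^{-t/4}+\sqrt{1-x}\le1$, since $e^{-t/4}\le\frac12$.

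At termination, therefore, $\mathbb E_0e^{tK/4}\le2^{C/2}$. Since $|F|\le kK$, Markov's inequality gives $\mathbb P_0[|F|>f]\le q^ne^{-t}$. Now apply (9). ∎

### B. Initial Non-Asymptotic Bound

Fix also $\gamma'\ge\gamma$ and $z>0$. Set $w_j=\gamma'$ for $j\in G$ and $w_j=\gamma$ otherwise, and write $w(T)=\sum_{j\in T}w_j$. Let $\mathcal E$ be the event that, for every $m$ and every $T\subseteq S$ of size $t$,

$$\sum_{J\subseteq(S\cap(B_m\cup G))\setminus T}\Big(\frac kp\Big)^{|J|}L_{T\cup J}\le z^te^{w(T)}. \tag{11}$$

This event is determined by $(S,\mathbf X_S,\mathbf Y)$, and does not involve the protocol.

**Theorem 3** *(Non-asymptotic converse).* Consider a protocol of cost at most $C$ in which $\hat S$ is determined by $\mathbf Y$ and the leaf, and $|\hat S|\le2k$. With $f$ as in Lemma 3,

$$\mathbb P[|\hat S\cap S|\ge t]\le\mathbb P[\mathcal E^c]+(M+1)e^{-t}+(1-e^{-\gamma})^{-k}\left(\frac{e^{M+3}zk^2}{t^2}\cdot\frac{fe^\gamma+2ke^{\gamma'}}p\right)^t. \tag{12}$$

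*Proof.* **Step 1: The likelihood ratio available to one machine.** Fix a machine $m$ and a $t$-set $T$. For a $k$-set $s\supseteq T$, let $\bar L_s$ be the average of $L_s$ when the columns in $s\setminus(G\cup B_m\cup T)$ are redrawn independently from $\bar\mu$. Define

$$Z_{T,m}=\binom{p-t}{k-t}^{-1}\sum_{s\supseteq T}\bar L_s,\qquad z_T=(1-e^{-\gamma})^{-k}\Big(\frac{e^2zk}t\Big)^te^{w(T)}.$$

Both are functions of $(\mathbf Y,G,\mathbf X_{G\cup B_m\cup T})$.

Under $\mathbb P$, condition on $(S,\mathbf X_S,\mathbf Y)$ with $T\subseteq S$. The columns in $s\setminus S$ are independent with law $\mu$. Keeping such a column if it is shortlisted, and otherwise redrawing it from $\bar\mu$, preserves that law. These columns can therefore be removed by the averaging property. Applying (5) and the averaging property to the redrawn columns in $s\cap S$, we obtain

$$\mathbb E[\bar L_s\mid S,\mathbf X_S,\mathbf Y]\le(1-e^{-\gamma})^{-k}L_{T\cup(s\cap S\cap(B_m\cup G))}.$$

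A given set $J$ disjoint from $T$ lies in at most a fraction $(k/p)^{|J|}$ of the sets $s\supseteq T$. On $\mathcal E$, the conditional mean of $Z_{T,m}$ is thus at most $(1-e^{-\gamma})^{-k}z^te^{w(T)}$. Markov's inequality and a union bound over at most $M(ek/t)^t$ pairs give

$$\mathbb P[\,Z_{T,m}>z_T\text{ for some }m\text{ and }t\text{-set }T\subseteq S\,]\le\mathbb P[\mathcal E^c]+Me^{-t}. \tag{13}$$

**Step 2: Stopping the protocol.** For each $t$-set $T$, let $H_T$ be the first history at which $T\subseteq F$, or the final history if there is none. Let $F_T$ be the exposed set at $H_T$. Let $m_T$ be the machine that took its last step, with $m_T=1$ if no step was taken.

Let $\mathcal A_T$ be the event that $|F_T|\le f$ and one of the following holds:

- $T\subseteq F_T$;
- $H_T$ is final and $T\subseteq F_T\cup\hat S$.

This event is determined by $H_T$.

Suppose that $|\hat S\cap S|\ge t$ and that the final exposed set has size at most $f$. List the exposed items in order of exposure, breaking ties arbitrarily, followed by the remaining items of $\hat S$. Let $T$ consist of the first $t$ defectives in this list. Then $\mathcal A_T$ holds. Moreover, every defective in $F_T$ either belongs to $T$ or was exposed in the last step of $H_T$, so $F_T\cap S\subseteq T\cup B_{m_T}$.

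By (13) and Lemma 3(ii), it remains to bound $\sum_Tp_T$, where

$$p_T=\mathbb P\big[T\subseteq S,\ \mathcal A_T,\ F_T\cap S\subseteq T\cup B_{m_T},\ Z_{T,m_T}\le z_T\big].$$

**Step 3: Change of measure.** By (9),

$$p_T=\binom pk^{-1}\sum_{s\supseteq T}\mathbb E_0\big[L_s\,\mathbb 1\{\mathcal A_T,\ F_T\cap s\subseteq T\cup B_{m_T},\ Z_{T,m_T}\le z_T\}\big].$$

Condition on $H_T=H$, and write $m=m_T$. Define an auxiliary law $\mathbb P_H$ as follows. The outcomes and the columns in $G\cup F_T$ take their values in $H$. The block $\mathbf X_{B_m}$ has its conditional law under $\mathbb P_0$ given $H$. All remaining columns, which we call *free*, are drawn independently from $\bar\mu$.

The variable $L_s\mathbb 1\{Z_{T,m}\le z_T\}$ depends only on those free columns that lie in $s$, of which there are at most $k$. By Lemma 3(i) and (10),

$$\mathbb E_0[L_s\mathbb 1\{Z_{T,m}\le z_T\}\mid H]\le e^{Mt}\,\mathbb E_H[L_s\mathbb 1\{Z_{T,m}\le z_T\}].$$

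If $F_T\cap s\subseteq T\cup B_m$, then all columns in $s\setminus(G\cup B_m\cup T)$ are free. The indicator does not depend on them, so $L_s$ may be replaced by $\bar L_s$ on the right.

After this replacement, we extend the sum to all $s\supseteq T$, and use

$$\sum_{s\supseteq T}\bar L_s\,\mathbb 1\{Z_{T,m}\le z_T\}\le\binom{p-t}{k-t}z_T.$$

Since $\binom{p-t}{k-t}/\binom pk\le(k/p)^t$, this gives

$$p_T\le e^{Mt}(k/p)^t\,\mathbb E_0[z_T\mathbb 1\{\mathcal A_T\}]. \tag{14}$$

In any run, all sets $T$ for which $\mathcal A_T$ holds lie in $F'\cup\hat S$, where $F'$ is the last exposed set of size at most $f$. Since $F'\cap G=\emptyset$,

$$\sum_Te^{w(T)}\mathbb 1\{\mathcal A_T\}\le\frac1{t!}\Big(\sum_{j\in F'\cup\hat S}e^{w_j}\Big)^t\le\Big(\frac et\Big)^t\big(fe^\gamma+2ke^{\gamma'}\big)^t.$$

Summing (14) over $T$ now gives the last term of (12). ∎

### C. Concentration Bounds for Small Sets

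Lemma 2(i) is too coarse to identify the second-order term. We also need the fact that the information density of a small set is at most slightly larger than the sum of its members' scores. From now on, let $t=\lceil k/\log p\rceil$.

**Lemma 4** *(Small sets of defectives).* There is a constant $c_0$ such that, for any fixed $\kappa>\tau c$, the following hold w.h.p.

(i) For every $U\subseteq S$ whose size $u$ lies in $[t,k/2]$,

$$\imath_U\le\sum_{j\in U}\imath_j+c_0n\frac{u^2}{k^2}+u(2+\log\log p).$$

(ii) $\sum_{j\in S}(\imath_j-\kappa\Lambda)_+\le t$.

*Proof.* Fix $U$, let $b=u/k$, and let $\psi$ be the factor that one test contributes to $L_U/\prod_{j\in U}L_{\{j\}}$. Let $x$ be the number of items of $U$ in that test. Below, all output distributions are evaluated at the test's outcome.

- If $x=0$, then $\psi=\prod_{r=k-u}^{k-1}\frac{\pi_k/\pi_{k-1}}{\pi_{r+1}/\pi_r}$. By (4), $\pi_{r+1}/\pi_r=1+\frac\nu k(\pi_r^+/\pi_r-1)$, and $\pi_r^+/\pi_r$ varies by $O(b)$ over this range. Each factor is thus $1+O(b/k)$, and $\psi=1+O(b^2)$.
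- If $x=1$, the outcome lies in $\mathcal Y^+$, and $\psi=(\pi^+_{k-u}/\pi^+_{k-1})(\pi_k/\pi_{k-1})^{u-1}=1+O(b)$.
- If $x\ge2$, the outcome again lies in $\mathcal Y^+$, and $\psi\le q^{-x}(\pi_k/\pi_{k-1})^{u-x}=O(q^{-x})$.

Each value of $x$ has probability at most $(\nu b)^x/x!$. Hence $\mathbb E\psi\le1+c_0b^2$ for a constant $c_0$. By independence of the tests and Markov's inequality, the bound in (i) fails for $U$ with probability at most $(e^2\log p)^{-u}$. There are at most $(ek/u)^u\le(e\log p)^u$ sets of size $u$, and $\sum_{u\ge t}e^{-u}\to0$.

For (ii), a defective's score has bounded summands, mean $(\tau c+o(1))\Lambda$, and variance $O(\Lambda)$. Bernstein's inequality gives $\mathbb P[\imath_j\ge\kappa\Lambda+y]\le e^{-\Omega(\Lambda+y)}$ for $y\ge0$. The sum in (ii) therefore has mean $kp^{-\Omega(1)}=o(t)$, and Markov's inequality completes the proof. ∎

### D. Asymptotic Analysis

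**Theorem 4** *(Strong converse).* Suppose that $\beta\in(0,1)$ satisfies $\alpha+(1-\alpha)\beta<a^*$. Then every sequence of protocols of cost at most $pe^{-\gamma_\beta}/\log^6p$ has $P_{\rm e}\to1$.

*Proof.* **Reductions.** Choose $\alpha'\in(\alpha,1)$ and $a_1$ with $\alpha'+(1-\alpha')\beta<a_1<a^*$. Merge the blocks greedily, closing a group once its size reaches $(\alpha'-\alpha)p/2$. For large $p$, this leaves a bounded number of groups, each of size at most $\alpha'p$. The merged machines can simulate the protocol at the same cost. We may thus assume that $M=O(1)$ and, by Lemma 2(ii), that w.h.p.

$$|S\cap(B_m\cup G)|\le a_1k\quad\text{for all }m. \tag{15}$$

Next, let the machines announce their declared items, stopping once $2k$ items have been named, and take these as the output. This multiplies the number of leaves by at most $(p+1)^{2k}$, adding $O(n)$ to the cost. Whenever the original protocol succeeds, the new output contains at least $(1-\delta)k\ge t$ defectives.

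Fix $\kappa\in(\tau c,1)$. We apply Theorem 3 with $\gamma=\gamma_\beta$, $\gamma'=\kappa\Lambda$, and $z=\log^2p$.

**The event $\mathcal E$.** Assume (15) and the conclusions of Lemmas 2(i) and 4. We claim that there is a constant $\zeta>0$ such that every term of (11) satisfies

$$\imath_{T\cup J}-|J|\Lambda\le w(T)+t\log\log p+O(t)-\zeta|J|\Lambda. \tag{16}$$

Fix $0<\epsilon<\min\{a_1,\frac14\}$ with $2c_0\tau\epsilon<1-\kappa$.

First suppose that $|J|\le\epsilon k$. Items outside $G$ have score below $\gamma$, so Lemma 4(ii) gives

$$\sum_{j\in T\cup J}\imath_j\le w(T)+\kappa|J|\Lambda+t.$$

Moreover,

$$c_0n\frac{(t+|J|)^2}{k^2}\le O(t)+(2c_0\tau\epsilon+o(1))|J|\Lambda.$$

Substituting these into Lemma 4(i) proves (16) in this case.

Otherwise, $\epsilon k<|J|\le a_1k$. Since $t=o(k)$, Lemmas 1(i) and 2(i) give

$$\imath_{T\cup J}-|J|\Lambda\le k\Lambda\Big(\max_{a\in[\epsilon,a_1]}\big(\tau\mathcal I(a)-a\big)+o(1)\Big).$$

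The maximum is negative because $a_1<a^*$. As $w(T)\ge0$, (16) holds here too, for small enough $\zeta$.

Finally, $\sum_{J\subseteq S}e^{-\zeta|J|\Lambda}\le\exp(ke^{-\zeta\Lambda})\le e^t$. The left side of (11) is therefore at most $e^{w(T)+O(t)}(\log p)^t\le z^te^{w(T)}$. Hence $\mathbb P[\mathcal E^c]\to0$.

**The remaining terms.** We have $(1-e^{-\gamma})^{-k}\le e^t$, $k/t\le\log p$, and

$$f=O\big(pe^{-\gamma}/\log^5p+n\log p\big).$$

Since $\tau c<\kappa<1$, both $ne^\gamma/p$ and $ke^{\gamma'}/p$ are $p^{-\Omega(1)}$. The expression in large parentheses in (12) is thus $O(1/\log p)$, and the right side of (12) vanishes. ∎

*Proof of Theorem 1.* Part (i) is Theorem 2 with $\beta=0$. For (ii), let $\beta^*=(a^*-\alpha)/(1-\alpha)\in(0,1)$. For fixed $\beta\in(0,1)$ and large $p$, we have $pe^{-\gamma_\beta}=k(p/k)^{1-\tau c+o(1)}\ge k$. For any fixed $0<\beta_1<\beta^*<\beta_2<1$, Theorems 2 and 4 then give

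$$\log p-\gamma_{\beta_1}-6\log\log p\le\log C^*\le\log p-\gamma_{\beta_2}+O(\log\log p).$$

Since $nV_1=\Theta(\log p)$ and $Q^{-1}$ is continuous, letting $\beta_1,\beta_2\to\beta^*$ proves (3). ∎

## IV. Applications to Specific Models and Algorithms

**Noiseless and symmetric noise models.** Let each outcome be the indicator that the test contains a defective, flipped with probability $\rho\in[0,\frac12)$. Take $\nu=\log2$. With $H_2$ the binary entropy function and $x\star y=x(1-y)+y(1-x)$, direct calculation gives

$$\mathcal I(a)=\log2-(1-2^{-a})H_2(\rho)-2^{-a}H_2(\rho\star2^{a-1}),\qquad c=(\log2)\,\mathcal I(1).$$

Write $R=1/(\tau\mathcal I(1))$ for the rate as a fraction of the capacity $\log2-H_2(\rho)$. Theorem 1 then gives the following.

**Corollary 1** *(Noiseless and symmetric noise).* In these models, let $R\in(\log2,1)$. If $\alpha=0$, or if $\alpha>0$ and $R>\mathcal I(\alpha)/(\alpha\mathcal I(1))$, then

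$$C^*=k\,(p/k)^{1-(\log2)/R+o(1)}.$$

For example, consider two equal machines in the noiseless model. They need no communication for $R$ below $2\mathcal I(\frac12)/\log2\approx0.766$. Just above that rate, they need about $k(p/k)^{0.095}$ bits. As $R\to1$, the exponent rises to $1-\log2\approx0.307$.

**Streaming decoders.** A streaming decoder knows $\mathbf Y$ and makes $r$ passes over the columns in their natural order. It retains at most $b$ bits between columns, and it computes $\hat S$ from its final state.

**Corollary 2** *(Memory).* Under (1), any streaming decoder with $P_{\rm e}\le\frac12$ satisfies

$$\log(rb)\ge\log p-nI_1-\sqrt{nV_1}\,Q^{-1}(a^*)-o(\sqrt{\log p}).$$

A two-pass decoder attains this bound to within $o(\sqrt{\log p})$.

*Proof.* Divide the stream into $\lceil\log p\rceil$ nearly equal blocks, and broadcast the memory at the end of each block. This is a protocol with $\alpha=0$ and cost at most $rb\lceil\log p\rceil$, so Theorem 1 applies.

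Conversely, use Theorem 2 with singleton blocks and $\beta$ decreasing to $a^*$ sufficiently slowly. The first pass stores the columns of $A$, Stage 2 is performed between the passes, and the second pass performs Stage 3. ∎

**Belief propagation.** Call an algorithm *additive* if it has the following form. In each iteration, every item computes $n$ integers of $b$ bits from its column, $\mathbf Y$, and the results of earlier iterations. The $n$ sums over all items are then made public. At the end, each item makes its own decision.

In the noiseless and symmetric noise models, parallel belief propagation [16] is additive when each item-to-test message is stored as a $b$-bit fixed-point log-probability of being non-defective. Indeed, the message from a test to an item depends only on the outcome and the sum of the other incoming messages. The item obtains this sum by subtracting its own term from the public sum.

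**Corollary 3** *(Iterations).* Under (1), an additive algorithm with $b=p^{o(1)}$ and $P_{\rm e}\le\frac12$ needs at least $(p/k)^{1-\tau c-o(1)}$ iterations.

*Proof.* With $\lceil\log p\rceil$ nearly equal machines broadcasting their partial sums, one iteration costs $O(n(b+\log p)\log p)=kp^{o(1)}$ bits. Apply Theorem 1 with $\alpha=0$. ∎

## V. Conclusion

We have characterized the communication needed for partial recovery under Bernoulli testing, between the joint and separate decoding thresholds. When the largest machine holds less than the critical share $a^*$, the answer is governed by a quantile of the separate decoding score, even though protocols may interact and compute without restriction.

The boundary case $\alpha=a^*$ remains open. So does exact recovery: our converse applies to it, but our protocol may leave $o(k)$ errors. It would also be interesting to know whether the same communication suffices with polynomial-time machines. This would require an efficient decoder for Bernoulli testing beyond the separate decoding threshold.

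## Appendix: Proof of Lemma 1

**Part (i).** Take $S=[k]$. By independence and symmetry of the entries of a test,

$$I_{u+1}-I_u=I(X_k;Y,X_1,\dots,X_u),\qquad 0\le u<k,$$

which is non-decreasing in $u$.

Next, $I_u=H(Y)-H(Y|X_1+\dots+X_u)$. For $r\le k$, the total variation distance between $\mathrm{Bin}_r$ and $\mathrm{Poisson}(r\nu/k)$ is at most $\nu^2/k$. Entropy on a finite alphabet is bounded and uniformly continuous, so $I_u-\mathcal I(u/k)\to0$ uniformly. The same reasoning shows that $\mathcal I$ is continuous, and convexity passes to the limit.

**Part (ii).** Let $\lambda=(1-a)\nu>0$. For small $d>0$, split $N''$ into independent Poisson variables $N_d$ and $N'''$, with means $\nu d$ and $\lambda-\nu d$. The chain rule gives

$$\mathcal I(a+d)-\mathcal I(a)=I(N_d;Y|N')=\sum_{r\ge0}\mathbb P[N_d=r]\,\mathbb E D_{r,d}(N').$$

Here $D_{r,d}(x)$ is the divergence of the output law for the input $x+r+N'''$ from that for the input $x+N''$.

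By data processing, $D_{r,d}(x)$ is at most the divergence of the law of $r+N'''$ from that of $N''$. For $r=0$, this is $O(d^2)$. For $r\ge1$, the ratio of the two mass functions at $j+r$ is at most $e^{\nu d}((j+r)/\lambda)^r$. Jensen's inequality then gives

$$D_{r,d}(x)\le\nu d+r\log(1+r/\lambda).$$

The terms with $r\ne1$ therefore contribute $O(d^2)$ in total.

For $r=1$, we have $\mathbb P[N_d=1]=\nu d(1+o(1))$. For each $x$, the divergence $D_{1,d}(x)$ converges as $d\to0$: the alphabet is finite, and the second distribution is fixed and dominates the first. Bounded convergence gives $\mathbb ED_{1,d}(N')\to D(P_a^+\|P_a)<\infty$, as required.

**Part (iii).** By (4) and the lower bound $\pi_k\ge q$, we have $D(\pi_{k-1}\|\pi_k)=O(k^{-2})$ and $\log(\pi_{k-1}/\pi_k)=O(1/k)$. Hence

$$I_1=\frac\nu kD(\pi^+_{k-1}\|\pi_k)+O(k^{-2}),\qquad V_1=\frac\nu k\sum_{y\in\mathcal Y^+}\pi^+_{k-1}(y)\log^2\frac{\pi^+_{k-1}(y)}{\pi_k(y)}+O(k^{-2}).$$

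The laws $\pi^+_{k-1}$ and $\pi_k$ converge to the output laws of $P_0^+$ and $P_0$, which differ because $c>0$. Thus $kI_1\to c$, and $kV_1$ has a finite positive limit. ∎

## References

[1] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019. arXiv:1902.06002.

[2] M. B. Malyutov and P. S. Mateev, "Screening designs for non-symmetric response function," *Mat. Zametki*, 1980.

[3] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," *IEEE J. Sel. Topics Signal Process.*, 2018. arXiv:1710.08704.

[4] J. Scarlett and V. Cevher, "Phase transitions in group testing," *SODA*, 2016.

[5] L. V. Truong, M. Aldridge, and J. Scarlett, "On the all-or-nothing behavior of Bernoulli group testing," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[6] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," *COLT*, 2021.

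[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik, "Statistical and computational phase transitions in group testing," *COLT*, 2022. arXiv:2206.07640.

[8] M. Lovig and I. Zadik, "On the MCMC performance in Bernoulli group testing and the random max-set cover problem," arXiv:2410.09231.

[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, 2021.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[11] C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu, "Average-case communication complexity of statistical problems," *COLT*, 2021. arXiv:2107.01335.

[12] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

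[13] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *SIAM J. Comput.*, 2020.

[14] G. Yang and J. Zhang, "Lifting theorems meet information complexity: Known and new lower bounds of set-disjointness," arXiv:2309.13517.

[15] A. Riazanov, A. Sofronova, D. Sokolov, and W. Yuan, "Searching for falsified clause in random (log n)-CNFs is hard for randomized communication," arXiv:2507.12124.

[16] D. Sejdinovic and O. Johnson, "Note on noisy group testing: Asymptotic bounds and belief propagation reconstruction," *Allerton Conf.*, 2010.
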